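# Optimal Reward Discretization in Switching Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a switching latent bandit, a hidden Markov chain selects which of $S$ known bandit instances is active, and its transition matrix must be learned. Russo, Metelli and Restelli handle continuous rewards by cutting their range into intervals. They ask how many split points to use, and where, in order to enlarge the smallest singular value of the observation matrix. We solve this problem exactly for one arm with continuous, strictly totally positive densities, such as Gaussians with distinct means and a common variance: $S-1$ split points are optimal, and they are the unique solution of an explicit system.

We then determine what estimation itself requires. Suppose that linear combinations of each arm's densities change sign at most $m\ge S-1$ times, that the Fisher information of the raw rewards is at least $\sigma^2\le 1/4$ in every direction, and that all transition probabilities are within a factor two of $1/S$. With $n$ pulls and $U\ge5S$ intervals chosen separately for each arm, the worst-case minimax squared Frobenius error is, up to universal constants,
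$$\min\Big\{1,\ \frac{S^4}{n\sigma^4}\Big(1+\frac{m\log(S/\sigma)}{U}\Big)^2\Big\}.$$
The lower bound allows the split points to move after every pull, and the upper bound keeps them fixed. The two criteria can conflict: in a two-state example, maximizing the singular value squares the number of pulls needed.

## 1 Introduction

Many sequential decision problems alternate between a few recurring regimes. The reward distributions of each regime may be known from past data, while the law of the regime changes is not. Russo et al. (2024) formalize this situation as a *switching latent bandit*. They estimate the transition matrix from counts of consecutive observations, with an error bound proportional to $\sigma_{\min}(O)^{-2}$, where $O$ is the known observation matrix.

Counting requires finitely many observations, so continuous rewards are first grouped into intervals. The matrix $O$ then becomes a design choice. Appendix F of that paper leaves open the number and location of the split points that make $\sigma_{\min}(O)$ large. Its conclusion asks more broadly for the discretization that gives the fastest estimation.

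These questions have different answers. Refining a partition never loses information, but it can decrease $\sigma_{\min}(O)$. The singular value therefore favors coarse partitions, whereas estimation also needs to isolate rare, informative rewards.

**Contributions and Outline** Sections 2–4 give related work, background and the model. Section 5 describes a procedure for choosing split points and a weighted estimator. Sections 6 and 7 establish the following results.

- For one arm with continuous, strictly totally positive densities, we identify a partition that maximizes $\sigma_{\min}(O)$ over all numbers and locations of split points (Theorem 6.1).
- Suppose that combinations of each arm's densities have at most $m\ge S-1$ sign changes. Then $O(m)$ split points per arm attain a constant fraction of the best singular value over interval partitions (Theorem 6.2).
- Under the same condition, we find the worst-case minimax error for chains with entries in $[1/(2S),2/S]$ and $U\ge5S$ (Theorem 6.5). Order $m\log(S/\sigma)$ split points suffice to match the rate of raw rewards. In the worst case they are necessary, even for adaptive learners.
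- We give a two-state exponential family on which the split that maximizes $\sigma_{\min}(O)$ requires $\Omega(\delta^{-4})$ pulls, while two other split points require $O(\delta^{-2})$ (Proposition 7.1).

The results of Section 6 are proved in Appendix A.

## 2 Related Works

**Latent Bandits and Hidden Markov Models** Zhou et al. (2021) and Russo et al. (2024, 2025) analyze learning with finitely many observations. Kontorovich et al. (2013) estimate transitions from consecutive pairs when the emissions are known. They use weighted least squares, and posterior probabilities as features for continuous outputs. Our estimator is a variant of theirs. For unknown emissions, Moss and Rousseau (2024) show that binning is asymptotically efficient as the bins are refined. We are not aware of an earlier sharp bound on the number of intervals for general $S$.

**Quantization** Bhatt et al. (2021) show that, for a binary input with mutual information $\beta$, order $\log(1/\beta)$ levels are sufficient and sometimes necessary to retain a constant fraction of it. Pensia et al. (2024) prove related results for divergences between two distributions. Our hard instance borrows their idea of spreading information evenly over many scales. For $S$ inputs and arbitrary channels, Bhatt et al. retain a fraction $\eta$ with roughly $(\log(S/\beta))^{\eta(S-1)}$ levels. Under a bound on sign changes, we preserve an entire information matrix with a single logarithm. Our lower bound adapts the Fisher information method of Barnes et al. (2020) to a hidden chain.

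**Total Positivity and Sparsification** Zeros of eigenfunctions give optimal knots in the theory of $n$-widths (Melkman and Micchelli, 1978). Theorem 6.1 has a similar form, but the number of knots is also optimized. Its uniqueness argument follows the use of the mountain pass theorem in scalar quantization by Lamberton and Pagès (1996). Our merging procedures use the barrier of Batson et al. (2012), in the variational form of Allen-Zhu et al. (2015). We combine it with the integral-geometric relation between angles and sign changes (Milnor, 1950).

## 3 Preliminaries

We write $\mathrm{Id}$ for the identity, $\preceq$ for the semidefinite order, and $\sigma_{\min}(O)=\min_{\|x\|=1}\|Ox\|$. For $z\in\mathbb R^S$, $\bar z$ is the mean of its coordinates. The letters $c,C$ denote positive universal constants.

### 3.1 Sign Changes and Total Positivity

A function *changes sign at most $m$ times* if there are no $m+2$ increasing points at which its values are nonzero and alternate in sign.

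Functions $p_1,\dots,p_S$ are *strictly totally positive* if $\det[p_{s_j}(r_i)]_{i,j\le k}>0$ for all $k$, all $r_1<\dots<r_k$ and all $s_1<\dots<s_k$. A nontrivial linear combination then has at most $S-1$ zeros. Exponential families $p_s(r)\propto g(r)e^{\beta_sr}$, with $g>0$ and $\beta_1<\dots<\beta_S$, have this property (Karlin, 1968).

### 3.2 Results from the Literature

**Proposition 3.1** (Courant's mountain pass theorem; Struwe, 2008, Chapter II). *A coercive $C^1$ function on $\mathbb R^d$ with two strict local minima has a critical point that is not a strict local minimum.*

**Proposition 3.2** (Avron and Boutsidis, 2013). *Let $\sum_{j=1}^Ky_jy_j^\top=\mathrm{Id}$ in $\mathbb R^d$ and $d<k\le K$. Some set of at most $k$ terms has sum $\succeq(1-\sqrt{d/k})^2(1+\sqrt{K/k})^{-2}\,\mathrm{Id}$.*

**Proposition 3.3** (van Trees inequality; Gill and Levit, 1995). *Consider a model indexed by $\theta\in[-h,h]^D$, with a smooth positive likelihood and bounded score. If the trace of its Fisher information is at most $\mathcal I$ everywhere, every estimator satisfies $\sup_\theta\mathbb E\|\hat\theta-\theta\|^2\ge D^2/(\mathcal I+D\pi^2/h^2)$.*

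## 4 Switching Latent Bandits with Continuous Rewards

There are $S\ge2$ states and $I$ arms. The hidden state $s_t$ follows an unknown transition matrix $P$, independently of the actions. In state $s$, arm $a$ returns a fresh reward with known density $p_{a,s}$ on an open interval. We write $p_a=(p_{a,1},\dots,p_{a,S})^\top$ and omit $a$ when discussing one arm.

For a partition $Q$ into intervals, let $O_Q$ have rows $o_J^\top$, where $o_J=\int_Jp$ for $J\in Q$. Intervals of zero mass are merged with a neighbor. Stacking these matrices over the arms gives the observation matrix $O$. We allow each arm its own split points, whereas Russo et al. describe a shared set.

The information matrices of the raw and discretized rewards are
$$F=\int\frac{pp^\top}{\bar p},\qquad F_Q=\sum_{J\in Q}\frac{o_Jo_J^\top}{\bar o_J}.$$
They measure the Fisher information about the state distribution at the uniform distribution. By Cauchy–Schwarz and $\bar o_J\le1$,
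$$O_Q^\top O_Q\preceq F_Q\preceq F\preceq S\,\mathrm{Id}.$$
For a distribution $w$ over arms, put $F_w=\sum_aw_aF_a$ and $F_{w,Q}=\sum_aw_aF_{a,Q_a}$.

**Learning objective** Before each of $n$ pulls, a *$U$-interval learner* chooses an arm and a partition into at most $U$ intervals. These choices may be random and may depend on the past. The learner sees only which interval contains the reward, and finally outputs $\widehat P$. Its *risk* is the supremum of $\mathbb E\|\widehat P-P\|_F^2$ over initial distributions and over
$$\mathcal P=\{P:\ 1/(2S)\le P(s,s')\le2/S\ \text{ for all }s,s'\}.$$
These chains satisfy the positivity assumption of Russo et al. and mix in constant time.

### 4.1 Assumptions

Each result states which of the following assumptions it uses.

**Assumption 4.1.** *There is an integer $m\ge S-1$ such that $\langle x,p_a(\cdot)\rangle$ changes sign at most $m$ times for every arm $a$ and every $x\in\mathbb R^S$.*

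Continuous, strictly totally positive families have $m=S-1$. Gaussians with arbitrary means and variances have $m=2(S-1)$ (Kalai et al., 2010). Some such condition is needed, because intervals average out rapidly oscillating densities.

**Assumption 4.2.** *For some distribution $w$ over arms and some $\sigma\in(0,1/2]$, we have $F_w\succeq\sigma^2\mathrm{Id}$.*

This is a quantitative full-rank condition on the raw rewards.

**Assumption 4.3.** *There is one arm, and its densities are continuous and strictly totally positive.*

## 5 Proposed Approach

### 5.1 Split Point Selection

We start from a fine grid and delete one split point at a time. To protect all directions at once, we track the following potential of a symmetric $d\times d$ matrix $A$, with a parameter $\eta>0$:
$$\Psi(A)=\max\big\{\ell-\eta^2\operatorname{tr}(A-\ell\,\mathrm{Id})^{-1}:\ \ell<\lambda_{\min}(A),\ \ell\le1\big\}.$$
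Let $\ell$ be the maximizer and $B(A)=(A-\ell\,\mathrm{Id})^{-1}$. The derivative of the objective at $\ell$ is nonnegative. Hence, with $B=B(A)$,
$$\eta^2\operatorname{tr}B^2\le1,\qquad\operatorname{tr}B\le\sqrt d/\eta.\tag{1}$$
Directly from the definition, $\Psi(A)\le\lambda_{\min}(A)$ and $\Psi(\mathrm{Id})=1-2\eta\sqrt d$. Moreover, whenever $A'\succ\ell\,\mathrm{Id}$,
$$\Psi(A)-\Psi(A')\le\eta^2\big(\operatorname{tr}(A'-\ell\,\mathrm{Id})^{-1}-\operatorname{tr}B\big).\tag{2}$$

**Algorithm 1: Greedy Merging**

*Input:* one arm, its bound $m$, a budget $U\ge S$, and $\tau\in(0,1]$.

1. Set $N=U-1$, $M=1+\lceil\log_2(S/\tau)\rceil$, $\kappa=400m^2M^2$ and $\eta=4\sqrt S\kappa/N^3$.
2. Take a grid $Q_0$ with $F-F_{Q_0}\preceq\kappa N^{-2}\tau^2\mathrm{Id}$. Set $Q=Q_0$ and $T=(F_{Q_0}+\tau^2\mathrm{Id})^{-1/2}$.
3. While $Q$ has more than $N$ split points:
   - Set $A=T(F_Q+\tau^2\mathrm{Id})T$, $B=B(A)$ and $H=\frac12(\eta^2B^2+\eta B/\sqrt S)$.
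   - For consecutive rows $o_j,o_{j+1}$ of $O_Q$, set
   $$v_j=\sqrt{\frac{\bar o_j\bar o_{j+1}}{\bar o_j+\bar o_{j+1}}}\ T\Big(\frac{o_j}{\bar o_j}-\frac{o_{j+1}}{\bar o_{j+1}}\Big).$$
   - Delete the split point $j$ that minimizes $v_j^\top Hv_j$.

A sufficiently fine dyadic grid satisfies step 2, by martingale convergence for the bounded function $p/\bar p$.

### 5.2 Transition Model Estimation

**Algorithm 2: Weighted Pair Estimation**

*Input:* partitions and a distribution $w$ with $F_{w,Q}\succ0$, a horizon $n\ge3$, and $0<\epsilon\le\min_{s,s'}P(s,s')$.

1. Draw the arms independently from $w$. If pull $t$ uses arm $a$ and lands in $J$, set $\xi_t=F_{w,Q}^{-1}\,o_{a,J}/\bar o_{a,J}$.
2. With $n'=\lfloor(n-1)/2\rfloor$, set $\widehat W=\frac1{n'}\sum_{k=1}^{n'}\xi_{2k}\xi_{2k+1}^\top$.
3. Project each row of $\widehat W$ onto $\{z\ge0:\sum_sz_s\ge\epsilon\}$, and normalize it to sum to one. Return the resulting matrix $\widehat P$.

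## 6 Theoretical Analysis

### 6.1 Analysis of the Smallest Singular Value

For $t=(t_1<\dots<t_{S-1})$, let $O_t$ be the observation matrix with these split points. Let $x_t$ be a unit right singular vector for $\sigma_{\min}(O_t)$.

**Theorem 6.1.** *Under Assumption 4.3, the system*
$$\langle x_t,p(t_j)\rangle=0,\qquad j=1,\dots,S-1,\tag{3}$$
*has exactly one solution $t^*$, which is the only critical point of $t\mapsto\sigma_{\min}(O_t)$. Every partition $Q$ into finitely many intervals satisfies*
$$\sigma_{\min}(O_Q)\le\sigma_{\min}(O_{t^*}).$$
*Finite partitions into arbitrary measurable sets gain at most a factor $\sqrt{\lceil S/2\rceil}$.*

Thus the fewest intervals compatible with full rank are already optimal, and the search for them has no spurious local maxima. An approximate version holds for any number of arms.

**Theorem 6.2.** *Suppose Assumption 4.1 holds and $\delta\in(0,1)$. Every discretization into intervals can be coarsened to at most $\max\{4m,\lceil2560S/\delta^2\rceil\}$ split points per arm, while retaining a fraction $1-\delta$ of $\sigma_{\min}(O)^2$.*

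The order $m$ cannot be improved. For odd $m$, cut $(0,1)$ into $m+1$ equal pieces, and let two states be uniform on the odd and the even pieces respectively. This partition has $\sigma_{\min}^2=2/(m+1)$. Testing with $x=(1,-1)/\sqrt2$ shows that any $U$ intervals give at most $2U/(m+1)^2$.

### 6.2 Analysis of Algorithms 1 and 2

**Theorem 6.3.** *Under Assumption 4.1, Algorithm 1 returns at most $U$ intervals such that*
$$F-F_Q\preceq C\Big(\frac{m\log(S/\tau)}{U}\Big)^2(F+\tau^2\mathrm{Id}).$$

***Sketch of the proof.*** A bound on sign changes limits how far the rows of $O_Q$ can turn, in every linear coordinate system. Among $k$ split points, one can therefore be deleted at a cost $O(m^2M^2/k^3)$ in the coordinates selected by the potential. Summing over $k\ge U$ gives the claim.

**Lemma 6.4.** *If all entries of $P$ lie in $[\epsilon,\epsilon']$, then for every initial distribution Algorithm 2 satisfies*
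$$\mathbb E\|\widehat P-P\|_F^2\le\frac{32(S\epsilon')^3}{n\epsilon^2}\big(\operatorname{tr}F_{w,Q}^{-1}\big)^2.$$

### 6.3 The Minimax Cost of Discretization

**Theorem 6.5.** *Let $S\ge2$, $I\ge1$, $m\ge S-1$, $\sigma\in(0,1/2]$ and $n\ge1$. Define*
$$\mathcal E=\min\Big\{1,\ \frac{S^4}{n\sigma^4}\Big(1+\frac{m\log(S/\sigma)}{U}\Big)^2\Big\}.$$

1. *If $U\ge5S$, every model satisfying Assumptions 4.1 and 4.2 admits a $U$-interval learner with one fixed partition per arm and risk at most $C\mathcal E$.*
2. *If $U\ge2$, some model satisfying these assumptions, with rewards in $(0,1)$, forces every $U$-interval learner to have risk at least $c\mathcal E$. For $m=S-1$, its densities can be taken to form an exponential family with a continuous positive base density.*

*For learners that see the raw rewards, both statements hold with the squared factor replaced by one.*

**Dependency on the Problem Parameters** The cost of discretization is squared because a transition is learned from two consecutive observations, each of which loses information. The cost becomes constant at $U\asymp m\log(S/\sigma)$. For exponential families, the worst case therefore needs order $S\log(S/\sigma)$ split points, although $S-1$ maximize the singular value. Moving the split points adaptively does not reduce this number.

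## 7 A Two-State Example

The next example shows that the location of the split points can matter much more than their number.

**Proposition 7.1.** *For every $\delta\in(0,1/4)$, there is a two-state exponential family satisfying Assumption 4.3 with the following properties.*

- *Every estimator that sees rewards only through the partition $t^*$ has risk at least $c\min\{1,1/(n\delta^4)\}$.*
- *With two other split points, Algorithm 2 has risk at most $C/(n\delta^2)$.*

*Proof.* Let $g$ be an even, continuous, positive density on $(-2,2)$. Give it mass $\delta$ on $\{|r|>1\}$ and mass at most $\delta$ on $\{\delta<|r|\le1\}$. Set
$$p_\pm(r)=(1\pm\tanh r)g(r)=e^{\pm r}g(r)/\cosh r.$$
By symmetry and the uniqueness in Theorem 6.1, $t^*=0$. For this partition, Lemma A.2 applies with $\Gamma=(\int|\tanh r|\,g)^2\le9\delta^2$ and gives the first claim.

With split points $\pm1$, the vectors $(1,1)$ and $(1,-1)$ are eigenvectors of $F_Q$. The first has eigenvalue $2$, and the second has eigenvalue at least $2\delta\tanh^2(1)\ge\delta$. Lemma 6.4 gives the second claim. ∎

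## 8 Discussion and Conclusions

For one totally positive arm, Theorem 6.1 determines exactly how far the factor $\sigma_{\min}(O)^{-2}$ in the bound of Russo et al. can be improved by choosing intervals. Theorem 6.5 gives the limit for every estimator based on intervals. Together with Proposition 7.1, it supports choosing split points through $F_Q$.

Several questions remain open. The minimax rate is a worst case over reward families, so particular families such as Gaussians may need fewer split points. Lemma 6.4 covers all positive chains, but we prove sharpness only on $\mathcal P$. For several arms, we have only an approximate maximizer of the singular value. Finally, our lower bounds concern estimation and do not imply lower bounds on regret.

## A Theoretical Results

### A.1 Proof of Theorem 6.1

**A matrix fact.** Let $X$ have $S$ columns, at least $S$ rows, and all minors positive. By Cauchy–Binet, $G=X^\top X$ has all minors positive. With $D=\operatorname{diag}((-1)^s)$, the cofactor formula shows that $DG^{-1}D$ has positive entries. Perron's theorem then gives two conclusions:

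- The smallest eigenvalue of $G$ is simple, and its eigenvector strictly alternates in sign.
- Every strictly alternating eigenvector of $G$ belongs to the smallest eigenvalue.

This applies to $O_Q$ whenever $Q$ consists of at least $S$ intervals of positive length. Indeed, by multilinearity, each minor of $O_Q$ is an integral of the positive determinants $\det[p_{s_j}(r_i)]$.

For such a partition, let $\lambda=\sigma_{\min}(O_Q)^2$, and let $x$ be the corresponding unit eigenvector of $O_Q^\top O_Q$. Put $y=O_Qx$ and $h=\langle x,p\rangle$. The eigenvalue is simple and $p$ is continuous, so $\lambda$ is $C^1$ in the split points, with
$$\partial\lambda/\partial t_j=2(y_j-y_{j+1})\,h(t_j).\tag{4}$$

**Number of split points.** Fix $V\ge S$. Allow split points to coincide or to reach the possibly infinite ends of the range. By compactness, $\lambda$ attains a maximum over partitions with at most $V$ intervals. Choose a maximizer with the fewest intervals. It has at least $S$ intervals, since the maximum is positive.

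Suppose it has more than $S$. The function $h$ has at most $S-1$ zeros, so $h(t_j)\ne0$ for some $j$. By (4), $y_j=y_{j+1}$. Replace rows $j$ and $j+1$ of $O_Q$ by the single row $(o_j+o_{j+1})^\top/\sqrt2$, and call the result $X$. Then
$$X^\top X=O_Q^\top O_Q-\tfrac12(o_j-o_{j+1})(o_j-o_{j+1})^\top.$$
Since $\langle o_j-o_{j+1},x\rangle=0$, we have $X^\top Xx=\lambda x$. The matrix $X$ has at least $S$ rows and positive minors, and $x$ strictly alternates. Hence $\lambda_{\min}(X^\top X)=\lambda$.

The observation matrix of the merged partition is $X$ with one row multiplied by $\sqrt2$. Its squared smallest singular value is therefore at least $\lambda$, contradicting minimality. Thus, for every $V$, the maximum is attained with exactly $S$ intervals.

**Location and uniqueness.** With $S$ intervals, $y=\lambda O_t^{-\top}x$. The matrix $DO_t^{-\top}D$ has positive entries, so $y$ strictly alternates. By (4), the critical points are exactly the solutions of (3).

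At a critical point, $h$ has no zeros besides $t_1,\dots,t_{S-1}$. It therefore has the sign of $y_j$ throughout the interior of interval $j$. Under a small displacement to $t'\ne t$, each interval can only lose mass of its own sign or gain mass of the opposite sign. Consequently,
$$\lambda(t')\le\|O_{t'}x\|^2<\|y\|^2=\lambda(t).$$
Every critical point is thus a strict local maximum.

The set of ordered interior split points is diffeomorphic to $\mathbb R^{S-1}$. At its boundary fewer than $S$ intervals remain, so $\lambda\to0$ and $1/\lambda$ is coercive. Proposition 3.1 rules out a second critical point.

**Measurable partitions.** Take $x,h,y$ at $t^*$. For any finite measurable partition $Q$,
$$\|O_Qx\|^2\le\Big(\int h_+\Big)^2+\Big(\int h_-\Big)^2\le\lceil S/2\rceil\,\|y\|^2.$$
The last step is Cauchy–Schwarz, since each sign occupies at most $\lceil S/2\rceil$ intervals. ∎

### A.2 Proof of Theorem 6.2

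**Lemma A.1.** *Under Assumption 4.1, let $o_1,\dots,o_{k+1}$ be the consecutive rows of an interval partition of one arm. If $L$ is linear and every $Lo_j\ne0$, then $\sum_{j=1}^k\angle(Lo_j,Lo_{j+1})\le\pi m$.*

*Proof.* Let $g$ be a standard Gaussian vector. The numbers $\langle g,Lo_j\rangle$ are almost surely nonzero. They are integrals of $\langle L^\top g,p\rangle$ over consecutive intervals, so they change sign at most $m$ times. A change at position $j$ has probability $\angle(Lo_j,Lo_{j+1})/\pi$. Take expectations. ∎

Fix an arm with initial partition $Q_0$, and let $G=O_{Q_0}^\top O_{Q_0}$. It suffices to find a coarsening $Q$ with $O_Q^\top O_Q\succeq(1-\delta)G$, because these inequalities add over arms.

Work in the range of $G$, of dimension $d\le S$. For the current partition, put $z_j=G^{-1/2}o_j$ and $A=\sum_jz_jz_j^\top$. Take $\eta=\delta/(4\sqrt d)$, so that initially $\Psi(A)=1-\delta/2$. Let $N$ be the bound in the theorem, and suppose that $k>N$ split points remain.

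With $B=B(A)$, define $\alpha_j=z_j^\top Bz_j$ and $\beta_j=\eta^2\|Bz_j\|^2$. By (1) and $\ell\le1$,
$$\sum_j\alpha_j=d+\ell\operatorname{tr}B\le\frac{5d}\delta,\qquad\sum_j\beta_j=\eta^2(\operatorname{tr}B+\ell\operatorname{tr}B^2)\le2.$$
Consider the three conditions
$$\alpha_j+\alpha_{j+1}\le\frac{40d}{\delta k},\qquad\beta_j+\beta_{j+1}\le\frac{16}k,\qquad\langle Bz_j,Bz_{j+1}\rangle\ge0.$$
Each of the first two fails at fewer than $k/4$ positions. By Lemma A.1, the third fails at no more than $2m\le k/2$ positions. Delete a split point $j$ that satisfies all three.

This adds $\Delta=z_jz_{j+1}^\top+z_{j+1}z_j^\top$ to $A$. The matrix $E=B^{1/2}\Delta B^{1/2}$ has norm at most $\alpha_j+\alpha_{j+1}\le1/2$. Hence $A+\Delta\succ\ell\,\mathrm{Id}$ and $(\mathrm{Id}+E)^{-1}\preceq\mathrm{Id}-E+2E^2$. By (2) and Cauchy–Schwarz, the potential decreases by at most
$$-2\eta^2\langle Bz_j,Bz_{j+1}\rangle+2\eta^2\|B\Delta B^{1/2}\|_F^2\le2(\beta_j+\beta_{j+1})(\alpha_j+\alpha_{j+1})\le\frac{1280\,d}{\delta k^2}.$$
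The total decrease over $k>N$ is at most $1280d/(\delta N)\le\delta/2$. At the end, $\lambda_{\min}(A)\ge\Psi(A)\ge1-\delta$. ∎

### A.3 Proof of Theorem 6.3

Deleting split point $j$ replaces $A$ by $A-v_jv_j^\top$. Initially $A=\mathrm{Id}$, so $A\preceq\mathrm{Id}$ throughout. By (1), $\operatorname{tr}H\le1$. We first show that, when $k$ split points remain,
$$\min_jv_j^\top Hv_j\le\kappa/k^3.\tag{5}$$

Put $z_j=H^{1/2}To_j/\bar o_j$. Then $\|z_j\|\le S/\tau$ and $\sum_j\bar o_j\|z_j\|^2=\operatorname{tr}(HTF_QT)\le1$. The weights $\omega_j=\bar o_j(1+4\|z_j\|^2)$ therefore sum to at most $5$.

For each $R\in\{1,2,4,\dots,2^{M-1}\}$, the vector $(z_j,R)$ is a positive multiple of $(H^{1/2}To_j,R\bar o_j)$, which is a fixed linear image of $o_j$. Let $\phi_j$ be the largest of the $M$ angles between $(z_j,R)$ and $(z_{j+1},R)$. Lemma A.1 gives $\sum_j\phi_j\le\pi mM$.

For a given $j$, choose the smallest such $R$ that is at least $\max\{\|z_j\|,\|z_{j+1}\|\}$. Then
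$$R^2\le1+4\max\{\|z_j\|^2,\|z_{j+1}\|^2\}.$$
The parallelogram spanned by $(z_j,R)$ and $(z_{j+1},R)$ has area at least $R\|z_j-z_{j+1}\|$ and at most $2R^2\phi_j$. Thus $\|z_j-z_{j+1}\|\le2R\phi_j$, and
$$v_j^\top Hv_j\le\min\{\bar o_j,\bar o_{j+1}\}\cdot4R^2\phi_j^2\le4\phi_j^2(\omega_j+\omega_{j+1}).$$
Hölder's inequality gives $\sum_j(v_j^\top Hv_j)^{1/3}\le(40\pi^2m^2M^2)^{1/3}\le\kappa^{1/3}$, which proves (5).

For the selected vector $v$ and $k>N$, the definitions of $H$ and $\eta$ now yield
$$v^\top Bv\le\frac{2\sqrt S\kappa}{\eta k^3}\le\frac12,\qquad\eta^2\|Bv\|^2\le\frac{2\kappa}{k^3}.$$
By (2) and the Sherman–Morrison formula, the potential decreases by at most $\eta^2\|Bv\|^2/(1-v^\top Bv)\le4\kappa/k^3$. The total decrease is at most $2\kappa/N^2$.

Since $S\le2N$, the initial potential is $1-8S\kappa/N^3\ge1-16\kappa/N^2$. Hence
$$F_{Q_0}-F_Q\preceq18\kappa N^{-2}(F+\tau^2\mathrm{Id}).$$
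Add the error of the initial grid, and use $N\ge U/2$ and $M\le3\log_2(S/\tau)$. ∎

### A.4 Proof of Lemma 6.4

Let $\Lambda=\operatorname{tr}F_{w,Q}^{-1}$, which is at least $1$ because $F_{w,Q}\preceq S\,\mathrm{Id}$. Write $e_s$ for the standard basis vectors. The definition of $F_{w,Q}$ gives
$$\mathbb E[\xi_t\mid s_t=s]=e_s,\qquad\sum_s\mathbb E[\|\xi_t\|^2\mid s_t=s]=S\Lambda.$$
Put $W=\frac1{n'}\sum_ke_{s_{2k}}e_{s_{2k+1}}^\top$. Given the states, the $\xi_t$ are independent and $\widehat W$ has mean $W$. Each value of $(s_{2k},s_{2k+1})$ has probability at most $\epsilon'^2$. Therefore
$$\mathbb E\|\widehat W-W\|_F^2\le(S\epsilon'\Lambda)^2/n'.$$

Let $q=\frac1{n'}\sum_kP(s_{2k-1},\cdot)$, whose coordinates are at least $\epsilon$. The matrix $W-\operatorname{diag}(q)P$ is an average of martingale differences with second moments at most one. The two errors are orthogonal, and $S\epsilon'\ge1$, so
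$$\mathbb E\|\widehat W-\operatorname{diag}(q)P\|_F^2\le2(S\epsilon'\Lambda)^2/n'.$$

Let $P_s$ be row $s$ of $P$. The vector $q_sP_s$ lies in the convex set of step 3, so projection does not increase the error. Write the projected row as $z=q_sP_s+u$. Since $\|P_s\|^2\le\epsilon'$,
$$\|\widehat P_s-P_s\|=\frac{\|u-\langle u,\mathbf 1\rangle P_s\|}{\langle z,\mathbf 1\rangle}\le\frac{2\sqrt{S\epsilon'}}\epsilon\,\|u\|.$$
Square, sum over the rows, and use $n'\ge n/4$. ∎

### A.5 Proof of Theorem 6.5: Upper Bound

Run Algorithm 1 on each arm with $\tau=\sigma$ and budget $U_0=\lceil C_1m\log(S/\sigma)\rceil$. For a large universal $C_1$, Theorem 6.3 gives
$$F_{w,Q}\succeq F_w-\tfrac14(F_w+\sigma^2\mathrm{Id})\succeq\tfrac12\sigma^2\mathrm{Id}.$$
If $U\ge U_0$, use these partitions.

Otherwise let $k=\lfloor(U-1)/2\rfloor\ge2S$. For each arm with more than $k$ intervals, apply Proposition 3.2 to the vectors $F_Q^{-1/2}o_J/\sqrt{\bar o_J}$ in the range of $F_Q$. It selects at most $k$ intervals whose contributions sum to at least $\frac k{50U_0}F_Q$. Keep them, and merge each run of remaining intervals. At most $2k+1\le U$ intervals result.

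In both cases,
$$\lambda_{\min}(F_{w,Q})\ge c\sigma^2\big(1+m\log(S/\sigma)/U\big)^{-1}.$$
If $\mathcal E<1$, then $n\ge3$, and Lemma 6.4 with $\epsilon=1/(2S)$ and $\epsilon'=2/S$ gives risk at most $C\mathcal E$. If $\mathcal E=1$, output the uniform matrix, whose risk is at most one. A learner with raw rewards can simulate $U=U_0$. ∎

### A.6 Proof of Theorem 6.5: Lower Bound

All arms will have the same densities. Let $d=\lfloor S/2\rfloor$. Name the states $(j,\alpha)$, with *label* $j\le d$ and *sign* $\alpha=\pm1$. If $S$ is odd, one extra state has its own label. For an interval $J$, define $\mu_j(J)\ge0$ and $\gamma_j(J)\in[-1,1]$ by
$$\int_Jp_{j,\pm}=\mu_j(J)\big(1\pm\gamma_j(J)\big).$$

**Lemma A.2.** *Suppose every partition $Q$ available to the learner satisfies*
$$\frac2S\sum_{j\le d}\sum_{J\in Q}\mu_j(J)\gamma_j(J)^2\le\Gamma.\tag{6}$$
*Then its risk is at least $c\min\{1,S^2/(n\Gamma^2)\}$. The same holds for raw rewards, with the inner sum replaced by an integral.*

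*Proof.* For $\theta\in[-1/4,1/4]^{d\times d}$, set
$$P_\theta\big((i,\alpha),(j,\alpha')\big)=(1+\alpha\alpha'\theta_{ij})/S.$$
Transitions involving the extra state have probability $1/S$. Then $P_\theta\in\mathcal P$. Start the chain from the uniform distribution.

Reveal the label $i_t$ after the learner has chosen its partition for round $t$. This can only help the learner. Each label $j\le d$ has probability $2/S$, whatever the previous state.

Let $b_t$ be the conditional mean of the current sign given the past and $i_t$. Let $\rho_t$ be that mean after the interval $J_t$ is also seen, and put $\gamma_t=\gamma_{i_t}(J_t)$. For the extra label, set these quantities and the corresponding entries of $\theta$ to zero.

Given the past and $i_t=j$, interval $J$ has probability $\mu_j(J)(1+b_t\gamma_j(J))$. Bayes' rule gives
$$b_1=0,\qquad\rho_t=\frac{b_t+\gamma_t}{1+b_t\gamma_t},\qquad b_{t+1}=\theta_{i_ti_{t+1}}\rho_t.$$
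Since $|b_t|\le1/4$, condition (6) implies $\mathbb E\gamma_t^2\le5\Gamma/4$. Also $|\rho_t|\le\frac13|\rho_{t-1}|+\frac43|\gamma_t|$, with $\rho_0=0$. Minkowski's inequality then yields $\mathbb E\rho_t^2\le5\Gamma$.

Next, $|\partial\rho_t/\partial b_t|=(1-\gamma_t^2)/(1+b_t\gamma_t)^2\le16/9$. Differentiating the recursion gives $\|\nabla_\theta b_t\|\le g_t$, where
$$g_1=0,\qquad g_{t+1}=|\rho_t|+\tfrac49g_t.$$
The variable $g_t$ is determined before round $t$, and Minkowski's inequality gives $\mathbb Eg_t^2\le81\Gamma/5$.

The score is the sum of the martingale differences $\gamma_t\nabla_\theta b_t/(1+b_t\gamma_t)$. By (6), each has conditional second moment at most $\frac43\Gamma g_t^2$. The trace of the Fisher information is therefore at most $22n\Gamma^2$.

Finally, $\|P_\theta-P_{\theta'}\|_F^2=4\|\theta-\theta'\|^2/S^2$. Project $\widehat P$ onto the affine span of this family and apply Proposition 3.3. The risk is at least
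$$\frac4{S^2}\cdot\frac{d^4}{22n\Gamma^2+16\pi^2d^2}.$$
Since $d\ge S/3$, the claim follows. For raw rewards, replace interval probabilities by densities throughout. ∎

**The hard instance.** Put $v=2\sigma^2/S\le1/4$. Choose $\zeta\in(0,1/2)$ with $\zeta\log(1+1/(2\zeta))=v$. Then $\zeta\le v/\log2$, so $1/(2\zeta)\ge S/(3\sigma)$. It follows that
$$\zeta\le3v/\log(S/\sigma).\tag{7}$$
On $[-1,1]$, define the odd, strictly increasing function
$$\varphi(u)=\operatorname{sgn}(u)\sqrt{\frac\zeta{2\zeta+1-|u|}}.$$
It satisfies $|\varphi|\le1/\sqrt2$. For uniform $u$, we have $\mathbb E\varphi=0$ and $\mathbb E\varphi^2=v$. Every event $E$ of probability $q$ satisfies
$$|\mathbb E[\varphi\mathbf 1_E]|\le\int_0^q\sqrt{\zeta/y}\,dy=2\sqrt{\zeta q}.\tag{8}$$

Let $K=\lfloor m/(S-1)\rfloor$, so that $SK\ge m/2$. Assign consecutive half-open blocks of unit length to the labels. Divide block $j$ into $K$ equal pieces. Let $\gamma$ be a copy of $\varphi$ on each piece, with its domain rescaled and with the orientation alternating between pieces.

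Set $p_{j,\pm}=1\pm\gamma$ on block $j$, and zero elsewhere. The extra state, if present, is uniform on its own block. An affine rescaling places all rewards in $(0,1)$ without affecting the quantities below.

**The assumptions hold.** On each paired block, a linear combination of the densities has at most $K$ monotone pieces, and hence at most $K$ sign changes. Including the block boundaries gives at most
$$S-1+d(K-1)\le K(S-1)\le m$$
sign changes. The matrix $F$ is block diagonal, with eigenvalues $S$ and $Sv=2\sigma^2$.

**Intervals retain little information.** Each complete piece contributes zero to $\int_J\gamma$, and an interval meets at most two pieces partially. Applying (8) to these pieces gives
$$\mu_j(J)\,|\gamma_j(J)|\le2\sqrt{2\zeta\mu_j(J)/K},\qquad\text{so}\qquad\mu_j(J)\gamma_j(J)^2\le8\zeta/K.$$
This term vanishes unless $J$ has an endpoint inside block $j$. At most $2U$ pairs $(j,J)$ therefore contribute to (6). By Jensen's inequality, the left side of (6) is also at most $v$. Using (7), it is bounded by
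$$\min\Big\{v,\frac{32U\zeta}{SK}\Big\}\le\frac{2\sigma^2}S\min\Big\{1,\frac{192\,U}{m\log(S/\sigma)}\Big\}.\tag{9}$$
Lemma A.2 now gives risk at least $c\mathcal E$. For raw rewards, apply it with $\Gamma=v$.

**Exponential families.** Let $m=S-1$, so that $K=1$. Let $\psi$ be the density of $\operatorname{artanh}\varphi(u)$ for uniform $u$. It is supported in $[-1,1]$. For $L>2$, an increasing change of the reward variable turns the paired densities into
$$\big(1\pm\tanh(r-jL)\big)\,\psi(r-jL).\tag{10}$$
This preserves $F$ and the bound (9).

Consider the exponential family with base density
$$g(r)=\sum_{i=1}^{\lceil S/2\rceil}e^{i^2L^2/2-iLr}\,\frac{\psi(r-iL)}{\cosh(r-iL)}$$
and natural parameters $jL\pm1$. The extra state, if present, has parameter $(d+1)L$. For a state with label $j$, the unnormalized mass near $iL$ is
$$\exp\big(\tfrac12L^2(j^2-(i-j)^2)+O(SL)\big).$$
Conditionally on lying near $jL$, state $(j,\pm)$ has exactly the density (10). Its $L^1$ distance from (10) therefore tends to zero as $L\to\infty$. The extra state likewise concentrates on its own block.

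For fixed $L$, we can approximate $g$ in $L^1$ by a continuous positive function on a bounded open interval containing all the blocks. The resulting densities are strictly totally positive, so Assumption 4.1 holds with $m=S-1$.

The maps $z\mapsto zz^\top/\bar z$ and $(z_+,z_-)\mapsto(z_+-z_-)^2/(z_++z_-)$ are Lipschitz on the nonnegative orthant. Small $L^1$ changes of the densities thus cause small changes in $F$ and in the left side of (6), uniformly over partitions and also for raw rewards. A sufficiently close approximation keeps $F\succeq\sigma^2\mathrm{Id}$ and at most doubles the bounds on $\Gamma$. Rescale the rewards to $(0,1)$ and apply Lemma A.2. ∎
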